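\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[mathscr]{euscript}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{axiom}{Axiom}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem*{convention}{Convention}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bI}{\mathbf{I}}

\title{Deriving the State-Action Dependent Discount Factor:\\
A Geometric Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pitis (2019) showed that the utility of a dynamically consistent expected utility maximizer obeys a Bellman relation, with a positive discount factor that depends on the state and action. The known argument applies the expected utility theorem a second time and leaves the substance to its uniqueness clause. We give a direct proof. Plot each plan's utility before an action against its utility afterwards. The resulting set is convex and has no two points at the same height, so it contains no triangle and lies on a line. The intercept of the line is the reward, and its slope is the discount factor. The proof covers arbitrary state and action spaces and unbounded utilities. It also shows exactly where the discount factor is undetermined, which lets us drop the spanning hypothesis from the companion theorem on long run discounting.
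\end{abstract}

\section{Introduction}

Reinforcement learning usually postulates that value is immediate reward plus discounted future value. \citet{pitis2019} derived this form from axioms on preferences. His main result (his Theorem 3) states that the utility of taking action $a$ in state $s$ and then following policy $\Pi$ can be written as
\begin{equation}\label{eq:bellman}
U(s,a\Pi)=\mathscr{R}(s,a)+\Gamma(s,a)\,\E_{s'\sim T(s,a)}[U(s',\Pi)],
\end{equation}
where neither $\mathscr{R}(s,a)$ nor $\Gamma(s,a)>0$ depends on $\Pi$. Dynamic consistency says only that the left side increases with the expectation on the right. Why must the dependence be affine?

The published answer cites the uniqueness of expected utility up to positive affine transformations. That citation carries the whole difficulty, since uniqueness is itself a special case of \eqref{eq:bellman} (see the Supplement). Our answer uses only the fact that a solid triangle contains a horizontal segment.

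Section \ref{sec:motivation} shows the idea on an example, and Section \ref{sec:related} reviews earlier proofs. Section \ref{sec:theory} sets out the framework and gives the complete proof in Subsection \ref{sub:main}. Its last two subsections, which the main proof does not need, recover the principal consequences. Section \ref{sec:discussion} compares the arguments.

\section{Motivation}\label{sec:motivation}

Consider an agent with a single state and two actions, $0$ and $1$ (the ``Squared Example''). Let $W(\Pi)=\E\sum_{t\ge0}2^{-t-1}a_t$, and suppose the agent's utility is $U(\Pi)=W(\Pi)^2$. Write $1\Pi$ for the plan that plays $1$ and then follows $\Pi$. Then $U(1\Pi)=\frac14\bigl(1+\sqrt{U(\Pi)}\bigr)^2$, which increases with $U(\Pi)$ but is not affine in it:
\begin{center}
\begin{tabular}{l|ccc}
plan $\Pi$ & $000\ldots$ & $100\ldots$ & $111\ldots$\\ \hline
$x=U(\Pi)$ & $0$ & $1/4$ & $1$\\
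$y=U(1\Pi)$ & $1/4$ & $9/16$ & $1$
\end{tabular}
\end{center}
The agent ranks these plans identically before and after playing $1$. But the three points $(x,y)$ are not collinear, so lotteries over the plans, valued by expected utility, fill a triangle. The lottery with weights $(\frac7{12},0,\frac5{12})$ lands at $(\frac5{12},\frac9{16})$, level with the middle plan. The two are tied before the action, yet the lottery is strictly better after it. Any three non-collinear points produce such an inconsistency, and this observation is our proof.

\section{Related work}\label{sec:related}

Recursive utility representations go back to \citet{koopmans1960}, with stochastic versions by \citet{kreps1978} and \citet{epstein1983}. To prove \eqref{eq:bellman}, \citet{pitis2019} restricts preferences to the prospects that begin with $(s,a)$, observes that they form a mixture space satisfying the axioms of \citet{vnm1953}, and applies cardinal uniqueness there. The result is quoted without a new proof by \citet{pitis2023,pitis2026}.

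\citet{shakerinava2022} simplify the framework by working with lotteries over finite trajectories. Theirs is the simplest derivation we know of, and it rests on the same uniqueness clause. The Markov reward theorem of \citet{bowling2023} starts from an axiom in which the discount function already appears as a parameter; they relate that axiom to ordinal consistency in a separate theorem. \citet{shakerinava2025} extend the theory to lexicographic utilities.

We borrow two ideas. The first is to study the joint range of several utility functions instead of their domain. This comes from work on Harsanyi's aggregation theorem, in particular \citet{demeyer1995}, who show that a Pareto-type condition on a vector-valued function with convex range makes one component affine in the others. The planar fact behind our proof is the lowest-dimensional case of their theorem. We prove it directly and claim no novelty for the fact itself. The second idea is that a lottery over policies can be simulated by a single policy. This is due to \citet{kuhn1953}, and we verify it using the realization weights of \citet{vonstengel1996}.

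\section{Theory}\label{sec:theory}

\subsection{Preliminaries}

We work in the setting of \citet{pitis2019}. A \emph{lottery} is a finitely supported probability distribution. A sequential decision process (SDP) has nonempty sets $S$ of states and $A$ of actions, of any cardinality, and assigns to each pair $(s,a)$ a lottery $T(s,a)$ over next states.

A \emph{policy} $\Pi$ assigns a lottery $\Pi(\cdot\mid h)$ over actions to each history $h=(s_0,a_0,\dots,s_t)$. A \emph{stationary} policy $\pi$ looks only at $s_t$. The policy $a\Pi$ plays $a$ and then starts $\Pi$ from the state reached. Likewise, $\Pi_k\Omega$ runs $\Pi$ for $k$ steps and then starts $\Omega$.

A \emph{prospect} is a pair $(s,\Pi)$. Its \emph{law} is the distribution of the trajectory obtained by running $\Pi$ from $s$. The law of a lottery of prospects is the corresponding average of laws.

\subsection{Preferences and utility}

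The agent has a single, history-independent strict preference $\succ$ over lotteries of prospects. Pitis's Axioms 1--4 are asymmetry, negative transitivity, independence and continuity. They hold exactly when some real function $U$ on prospects satisfies
\[
\tilde p\succ\tilde q\iff \E_{\tilde p}[U]>\E_{\tilde q}[U]
\qquad\text{for all lotteries }\tilde p,\tilde q
\]
\citep[Theorem 5.15]{kreps1988}. This serves only to define the function that \eqref{eq:bellman} is about. Fix any such $U$. For a lottery $\tilde s$ over states, $(\tilde s,\Pi)$ denotes the lottery of prospects $(z,\Pi)$ with $z\sim\tilde s$. We keep the original numbering for the remaining axioms.

\setcounter{axiom}{4}
\begin{axiom}[Irrelevance of unrealizable actions]\label{ax:law}
Two prospects with the same initial state and the same law are indifferent.
\end{axiom}

\begin{axiom}[Dynamic consistency]\label{ax:dc}
For all $s,a,\Pi,\Omega$,
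\[
(s,a\Pi)\succ(s,a\Omega)\iff(T(s,a),\Pi)\succ(T(s,a),\Omega).
\]
\end{axiom}

\begin{axiom}[Horizon continuity]\label{ax:hc}
For all $s,\Pi,\Omega$, we have $U(s,\Pi_k\Omega)\to U(s,\Pi)$ as $k\to\infty$.
\end{axiom}

Pitis also treats randomizing within a policy and drawing a policy by lottery as the same thing. His proof of \eqref{eq:bellman} does so when it takes the prospects $(s,a\Pi)$ to be closed under mixtures, and \citet{pitis2023} builds the identification into the definitions. We make it explicit.

\begin{convention}
A lottery of prospects starting in $s$ is identified with any prospect that has the same law. In particular, the two have the same expected utility.
\end{convention}

No proof can dispense with this. The Squared Example satisfies the letter of all seven axioms and violates \eqref{eq:bellman} (see the Supplement).

\subsection{The Bellman relation}\label{sub:main}

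The original proof asserts closure under mixtures without argument. We check it for completeness.

\begin{lemma}\label{lem:mix}
Given policies $\Pi,\Omega$ and $\alpha\in[0,1]$, there is a policy $\Lambda$ such that, for every state $z$, the prospect $(z,\Lambda)$ has the law of $\alpha(z,\Pi)+(1-\alpha)(z,\Omega)$.
\end{lemma}

\begin{proof}
For $g=(s_0,a_0,\dots,s_t,a_t)$, let $w_\Pi(g)=\prod_{i\le t}\Pi(a_i\mid s_0,a_0,\dots,s_i)$, with value $1$ on the empty sequence. Put $w=\alpha w_\Pi+(1-\alpha)w_\Omega$. Since $\sum_a w(g,s,a)=w(g)$, the rule $\Lambda(a\mid g,s)=w(g,s,a)/w(g)$ defines a policy (choose it arbitrarily where $w(g)=0$), and $w_\Lambda=w$ by induction on length. Under any policy started at $s_0$, the probability of $g$ is that policy's weight times a product of transition probabilities that does not depend on the policy.
\end{proof}

\begin{theorem}[Bellman relation; Pitis's Theorem 3]\label{thm:main}
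Under Axioms 1--6, there are functions $\mathscr{R}:S\times A\to\mathbb{R}$ and $\Gamma:S\times A\to(0,\infty)$ for which \eqref{eq:bellman} holds for every state $s$, action $a$ and policy $\Pi$.
\end{theorem}

\begin{proof}
For a given pair $(s,a)$, let $C$ be the set of points
\[
p(\Pi)=\bigl(\E_{s'\sim T(s,a)}[U(s',\Pi)],\ U(s,a\Pi)\bigr)\in\mathbb{R}^2
\]
as $\Pi$ ranges over all policies. This set is convex: the policy $\Lambda$ of Lemma \ref{lem:mix} averages the laws of $\Pi$ and $\Omega$, with or without the fixed prefix $(s,a)$, so $p(\Lambda)=\alpha p(\Pi)+(1-\alpha)p(\Omega)$ by the Convention.

By dynamic consistency the two coordinates rank policies identically, so any two distinct points of $C$ are joined by a segment of finite positive slope. Three non-collinear points of $C$ would span a solid triangle in $C$, and a solid triangle contains a horizontal segment. Hence $C$ lies on a line of finite positive slope; if $C$ is a single point, take the line of slope $\frac12$ through it. Let $\mathscr{R}(s,a)$ be the intercept of this line and $\Gamma(s,a)$ its slope.
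\end{proof}

\subsection{Long run discounting}

The slope is forced unless $C$ is a point. Our choice of $\frac12$ in that case yields long run discounting without the spanning hypothesis of Pitis's Theorem 4.

Let $S$ be finite and let $\bu^\Pi$ be the vector with entries $U(s,\Pi)$. For a stationary policy $\pi$, define
\[
\mathbf{r}(s)=\sum_a\pi(a\mid s)\mathscr{R}(s,a),\qquad
\bM(s,z)=\sum_a\pi(a\mid s)\,\Gamma(s,a)\,T(s,a)(z).
\]
For deterministic $\pi$, $\bM$ is Pitis's matrix $\mathbf{\Gamma}^\pi\bT^\pi$. By the Convention we may average \eqref{eq:bellman} over the first action, which gives
\begin{equation}\label{eq:vector}
\bu^{\pi_1\Omega}=\mathbf{r}+\bM\bu^\Omega\qquad\text{for all }\Omega.
\end{equation}

\begin{theorem}[Long run discounting]\label{thm:longrun}
Assume Axioms 1--7 and $|S|<\infty$, and take $\Gamma$ as constructed above. For every stationary $\pi$ we have $\bM^k\to\mathbf{0}$, and $\bI-\bM$ has inverse $\sum_{k\ge0}\bM^k$.
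\end{theorem}

\begin{proof}
Call a state $s$ \emph{idle} if $U(s,\cdot)$ is constant, and \emph{live} otherwise. Policies can condition on the initial state, so by Axiom \ref{ax:law} we can choose $\Omega,\Omega'$ such that $\bd=\bu^\Omega-\bu^{\Omega'}$ is positive at every live state. It vanishes at idle states.

If $s$ is idle, then for each $a$ the set $C$ has constant height and is therefore a point. So $\Gamma(s,a)=\frac12$ and $\E_{s'\sim T(s,a)}[\bd(s')]=0$, and the latter means that all successors of $s$ are idle. Listing the live states first,
\[
\bM=\begin{pmatrix}\mathbf{L}&\mathbf{B}\\ \mathbf{0}&\frac12\mathbf{P}\end{pmatrix},
\]
where $\mathbf{L}$ is nonnegative and $\mathbf{P}$ is stochastic (either may be empty). By \eqref{eq:vector} and Axiom \ref{ax:hc}, $\bM^k\bd=\bu^{\pi_k\Omega}-\bu^{\pi_k\Omega'}\to\mathbf{0}$. The live part of $\bM^k\bd$ is $\mathbf{L}^k$ applied to a strictly positive vector, so $\mathbf{L}^k\to\mathbf{0}$. Both diagonal blocks, and hence $\bM$, thus have spectral radius below $1$, which gives both claims.
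\end{proof}

Some choice of the undetermined slopes is needed even under the spanning hypothesis. With one state, one action and $U=1$, the vector $\bu^\Pi$ spans $\mathbb{R}$, yet $\mathscr{R}=-1$ and $\Gamma=2$ satisfy \eqref{eq:bellman}.

\subsection{Comparison with fixed discounting}

Pitis's Theorems 6 and 7 now follow together. The reward below is his, and the telescoping is that of potential-based shaping \citep{ng1999}.

Let $\pi^*$ be a stationary policy that maximizes $U(s,\cdot)$ for every $s$, and put $U^*(s)=U(s,\pi^*)$ and $U^*(s,a)=U(s,a\pi^*)$. Given a bounded reward $R$ and $\gamma\in[0,1)$, put $V^\Pi(s)=\E\sum_t\gamma^tR(s_t,a_t)$ and $Q^\Pi(s,a)=V^{a\Pi}(s)$. These functions are bounded, so they can match $U^*$ only if $U^*$ is bounded.

\begin{theorem}[Optimizing MDP]
Assume Axioms 1--7 and that $U^*$ is bounded. For each $\gamma\in[0,1)$, exactly one bounded reward $R$ gives $V^{\pi^*}=U^*$ on $S$ and $Q^{\pi^*}=U^*$ on $S\times A$, and $\pi^*$ is optimal for it. If $S$ is finite and $\pi$ is stationary, with transition matrix $\bT$ and value vector $\bv^\pi$, then, writing $\bu^*=\bu^{\pi^*}$,
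\begin{align*}
\bu^\pi&=\bu^*-(\bI-\bM)^{-1}(\bI-\gamma\bT)(\bu^*-\bv^\pi)\\
&=\bv^\pi-(\bI-\bM)^{-1}(\bM-\gamma\bT)(\bu^*-\bv^\pi).
\end{align*}
\end{theorem}

\begin{proof}
The two requirements force $R(s,a)=U^*(s,a)-\gamma\E_{s'\sim T(s,a)}[U^*(s')]$. Take this $R$, and let $\delta(s,a)=U^*(s)-U^*(s,a)$. Then $\delta\ge0$, and by the Convention $\delta(s,\cdot)$ has mean zero under $\pi^*(\cdot\mid s)$. Telescoping gives
\[
V^\Pi(s)=U^*(s)-\E\sum_{t\ge0}\gamma^t\delta(s_t,a_t).
\]
So $V^\Pi\le U^*$, with equality for $\pi^*$, and $Q^{\pi^*}=U^*$ by the definition of $R$.

For finite $S$, let $\mathbf{e}(s)=\sum_a\pi(a\mid s)\delta(s,a)$. The last display, and \eqref{eq:vector} for $\Omega=\pi^*$ and $\Omega=\pi$, give
\[
(\bI-\gamma\bT)(\bu^*-\bv^\pi)=\mathbf{e}=\bu^*-\bu^{\pi_1\pi^*}=(\bI-\bM)(\bu^*-\bu^\pi).
\]
Inverting $\bI-\bM$ by Theorem \ref{thm:longrun} yields the first formula. Substituting $\bI-\gamma\bT=(\bI-\bM)+(\bM-\gamma\bT)$ yields the second.
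\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{What has been removed}

The earlier proofs and ours share two starting points, the function $U$ and closure under mixtures. From there, the earlier proofs pass the expected utility axioms to a subdomain, exhibit two representations on it, and invoke cardinal uniqueness. The usual proof of uniqueness in turn picks two reference lotteries, normalizes both representations on them, and calibrates every other lottery by an indifferent mixture. The mixture differs according to whether that lottery lies above, between or below the references.

The second paragraph of the proof of Theorem \ref{thm:main} replaces all of these steps. It needs no second representation theorem, reference lotteries, normalization or calibration, and it cites no outside result.

\subsection{Other preference domains}

When consistency is imposed directly on lotteries, $C$ is convex by definition and Lemma \ref{lem:mix} is unnecessary. This is the case for \citet{shakerinava2022}: for a transition $t$, plot $(u(L),u(t\cdot L))$ over all lotteries $L$ of trajectories that can follow $t$. The triangle argument alone then gives their recursion.

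Convexity cannot be omitted. \citet[\S3.1]{pitis2026} invokes \eqref{eq:bellman} with dynamic consistency stated only for deterministic policies. The Squared Example, restricted to such policies and with an action duplicated to supply the three required there, shows that the axiom must be read as covering lotteries of these policies as well. On that reading the triangle argument applies.

\section{Conclusion}

Dynamic consistency makes present utility a strictly increasing function of expected future utility, and randomization makes the graph of that function a convex set. Such a graph is straight, which is the Bellman relation. For finite state spaces, horizon continuity then gives long run discounting once the undetermined slopes are set to $\frac12$.

\begin{thebibliography}{99}\small

\bibitem[Bowling et~al.(2023)]{bowling2023}
Bowling, M.; Martin, J.~D.; Abel, D.; and Dabney, W. 2023. Settling the reward hypothesis. In \emph{ICML}. arXiv:2212.10420.

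\bibitem[De~Meyer and Mongin(1995)]{demeyer1995}
De~Meyer, B., and Mongin, P. 1995. A note on affine aggregation. \emph{Economics Letters} 47:177--183.

\bibitem[Epstein(1983)]{epstein1983}
Epstein, L.~G. 1983. Stationary cardinal utility and optimal growth under uncertainty. \emph{Journal of Economic Theory} 31:133--152.

\bibitem[Koopmans(1960)]{koopmans1960}
Koopmans, T.~C. 1960. Stationary ordinal utility and impatience. \emph{Econometrica} 28:287--309.

\bibitem[Kreps(1988)]{kreps1988}
Kreps, D.~M. 1988. \emph{Notes on the Theory of Choice}. Westview Press.

\bibitem[Kreps and Porteus(1978)]{kreps1978}
Kreps, D.~M., and Porteus, E.~L. 1978. Temporal resolution of uncertainty and dynamic choice theory. \emph{Econometrica} 46:185--200.

\bibitem[Kuhn(1953)]{kuhn1953}
Kuhn, H.~W. 1953. Extensive games and the problem of information. In \emph{Contributions to the Theory of Games II}, 193--216. Princeton University Press.

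\bibitem[Ng et~al.(1999)]{ng1999}
Ng, A.~Y.; Harada, D.; and Russell, S. 1999. Policy invariance under reward transformations: Theory and application to reward shaping. In \emph{ICML}.

\bibitem[Pitis(2019)]{pitis2019}
Pitis, S. 2019. Rethinking the discount factor in reinforcement learning: A decision theoretic approach. In \emph{AAAI}. arXiv:1902.02893.

\bibitem[Pitis(2023)]{pitis2023}
Pitis, S. 2023. Consistent aggregation of objectives with diverse time preferences requires non-Markovian rewards. In \emph{NeurIPS}. arXiv:2310.00435.

\bibitem[Pitis(2026)]{pitis2026}
Pitis, S. 2026. Rationalizing Boltzmann rationality: An axiomatic characterization of entropy-regularized policies. arXiv:2607.17316.

\bibitem[Shakerinava and Ravanbakhsh(2022)]{shakerinava2022}
Shakerinava, M., and Ravanbakhsh, S. 2022. Utility theory for sequential decision making. In \emph{ICML}. arXiv:2206.13637.

\bibitem[Shakerinava et~al.(2025)]{shakerinava2025}
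Shakerinava, M.; Ravanbakhsh, S.; and Oberman, A. 2025. Beyond scalar rewards: An axiomatic framework for lexicographic MDPs. arXiv:2505.12049.

\bibitem[von Neumann and Morgenstern(1953)]{vnm1953}
von Neumann, J., and Morgenstern, O. 1953. \emph{Theory of Games and Economic Behavior}, 3rd ed. Princeton University Press.

\bibitem[von Stengel(1996)]{vonstengel1996}
von Stengel, B. 1996. Efficient computation of behavior strategies. \emph{Games and Economic Behavior} 14:220--246.

\end{thebibliography}

\section*{Supplement}

We verify two side remarks. Neither is used in the proofs above.

\subsection*{The Bellman relation contains cardinal uniqueness}

Let $f,g:Z\to\mathbb{R}$ be functions whose expectations rank all lotteries on $Z$ identically. Take $A=Z$ and $S=\{0,1,2\}$, with every action moving $0\to1\to2\to2$. Set
\[
U(0,\Pi)=\E[g(a_1)],\qquad U(1,\Pi)=\E[f(a_0)],\qquad U(2,\Pi)=0,
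\]
and rank lotteries of prospects by expected $U$. Axioms 1--5 and the Convention hold because $U$ is linear in the law. Axiom \ref{ax:hc} holds because only the first two actions matter. Axiom \ref{ax:dc} is the hypothesis on $f$ and $g$ at state $0$, and at the other two states both of its sides are always false. Now fix any action $a$, and apply \eqref{eq:bellman} at $(0,a)$ to the policy that always plays $z$. The result is $g(z)=\mathscr{R}(0,a)+\Gamma(0,a)f(z)$ for every $z\in Z$.

\subsection*{The Convention is necessary}

In the Squared Example, rank lotteries of prospects by the expectation of $U=W^2$, without identifying them with stochastic policies. Axioms 1--4 hold because this is an expected utility ranking. Axiom \ref{ax:law} holds because $W$ depends only on the law. Axiom \ref{ax:dc} holds because $W(a\Pi)=\frac12(a+W(\Pi))$ and squaring is strictly increasing on $[0,1]$. Axiom \ref{ax:hc} holds because $|W(\Pi_k\Omega)-W(\Pi)|\le2^{-k}$. But the three points tabulated in Section \ref{sec:motivation} are not collinear, so \eqref{eq:bellman} fails for $a=1$.

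\end{document}
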